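\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\vb}{\bar{\mathbf{v}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\g}{\bar{\gamma}}

\begin{document}

\title{A Short Proof of the Emergence of Dynamic Polarization in
Minimally-Nonlinear Opinion Dynamics on Complete Graphs}
\author{Claude}
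\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Minimally-Nonlinear Opinion Dynamics (M-NOD) of Kumar and Yao,
highly reactive agents can split into two camps that exchange positions
at every step. This paper gives a short, self-contained proof of their
main theorem, which concerns an even number $N$ of agents on a uniformly
weighted complete graph. Consensus is locally stable for reactivity
rates $0<\gamma<2(N-1)/N$ and then undergoes a supercritical flip along
each balanced two-cluster direction. The resulting period-2 orbit is
locally stable for $2(N-1)/N<\gamma<3(N-1)/N$ and is the only stable
symmetric one. Stability is necessarily understood up to a common shift
of all opinions, and uniqueness up to relabeling of the agents. The
proof uses one identity and one orthogonal decomposition. It covers all
small perturbations of the state, whereas the original argument covers
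only trajectories that obey a cubic constraint. The same lemma shows
that the orbit persists under small directed changes of the weights that
preserve row sums. The identity also shows that, for $N\ge4$ in the
polarized regime, consensus with at most half of the agents anchored is
locally stable among states in which the free agents agree, but unstable
in the full state space.
\end{abstract}

\begin{IEEEkeywords}
Opinion dynamics, polarization, consensus, flip bifurcation, contraction
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{isagreement} in a social network need not settle into
fixed positions. Two groups may instead overreact to each other
indefinitely. Kumar and Yao~\cite{KY} call this behavior dynamic
polarization, and they show that it arises when a cubic term is added to
linear averaging. Their main theorem \cite[Thm.~3]{KY}, which collects
\cite[Prop.~1, Thms.~1 and~2]{KY}, describes the passage from consensus
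to a stable two-cluster oscillation on the complete graph.

Oscillating clusters have a long history in globally coupled systems.
Kaneko~\cite{Kaneko} studied clustering in networks of identical maps,
and Aronson, Golubitsky, and Krupa~\cite{AGK} analyzed period doubling
under permutation symmetry. Cosenza and Parravano~\cite{CP} described
two equal clusters in antiphase by comparing the network with a single
driven map. In control theory, convergence transverse to the consensus
direction is the subject of semicontraction theory~\cite{JCB,DSBV}.

For M-NOD itself, the only earlier proof that we know is the one
in~\cite{KY}. It introduces the set $\mathcal S$ of states whose cubed
disagreements sum to zero, shows that the average opinion is conserved
there, and decouples the disagreement dynamics along trajectories in
$\mathcal S$. It then checks the genericity conditions of a flip
bifurcation, invokes a normal-form theorem, studies a second iterate,
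and lifts the results back to the network. For $N\ge4$, however,
$\mathcal S$ has empty interior, so this route says nothing about most
initial states near the orbit.

The main contribution of this paper is a proof that dispenses with these
steps. On \emph{every} zero-mean state, the update applies one scalar
cubic to each entry. The image need not have zero mean, but this is
harmless: the change in the mean and the remaining error are orthogonal
parts of one vector, and a single estimate bounds both. The proof of the
main theorem uses nothing beyond the definition of the derivative,
Pythagoras' theorem, and a geometric series. The scalar cubic, its
2-cycle, and its slopes are those of~\cite{KY}, up to scaling. The
estimate is an elementary local form of the semicontraction idea.

Finally, we apply the same tools to the other results of~\cite{KY}. For
small perturbations of the weights that preserve row sums, we continue
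the orbit through the equation $F(\bv)=-\bv$ for the update map $F$.
Working with half a period of a symmetric orbit is a classical
device~\cite{SW}. Here it removes a Lyapunov analysis and avoids a
singular Jacobian in the original argument. For consensus control, we
show that the stability claims of~\cite{KY} require the free agents to
be synchronized.

\vspace{1mm}
\textbf{Notations:} We write $\one\in\R^N$ for the all-ones vector,
$\bI$ for the identity matrix, and
$\cH:=\{\bz\in\R^N:\one^\top\bz=0\}$. The Euclidean and maximum norms
are $\|\cdot\|$ and $\|\cdot\|_\infty$, the entrywise cube of $\bv$ is
$\bv^{\circ3}$, and $DF$ is the Jacobian of $F$. A \emph{balanced sign
vector} is an element of $\{-1,1\}^N\cap\cH$.

\section{Problem Setup: M-NOD and Its Symmetries}
Throughout, $N\ge2$ is even, $\gamma>0$ is the reactivity rate, and
$a>0$ is the strength of the nonlinearity. Given a weight matrix $\bW$
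with $\bW\one=\one$, put $\bC:=\bI-\bW$. M-NOD is the iteration
$\bv_{t+1}=F(\bv_t)$, where
\begin{equation}\label{eq:model}
F(\bv):=\bv-\gamma\bC\bv+\gamma a(\bC\bv)^{\circ3}.
\end{equation}
The map is odd and, since $\bC\one=\mathbf0$, commutes with shifts:
\begin{equation}\label{eq:sym}
F(-\bv)=-F(\bv),\qquad F(\bv+m\one)=F(\bv)+m\one .
\end{equation}
The following definitions treat consensus and polarization together.

\begin{definition}
A \emph{flip point} is a vector $\vb$ with $F(\vb)=-\vb$. It generates
the trajectories $(-1)^t\vb+m\one$, $m\in\R$. The flip point $\mathbf0$
represents \emph{consensus}. A nonzero flip point $\vb\in\cH$ gives a
\emph{symmetric period-2 orbit} $\{\vb,-\vb\}$.
\end{definition}

Every shift of a periodic orbit is again periodic, so no single orbit
attracts a neighborhood in $\R^N$. Asymptotic stability must therefore
allow for a small shift.

\begin{definition}\label{def:stable}
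Given a flip point $\vb$, write each trajectory uniquely as
\begin{equation}\label{eq:split}
\bv_t=(-1)^t\vb+m_t\one+\be_t,\qquad \be_t\in\cH .
\end{equation}
We call $\vb$ and its orbit \emph{attracting} if there are $r>0$ and
$q\in(0,1)$ such that $\|\be_0\|\le r$ implies, for all $t\ge0$,
\begin{equation}\label{eq:decay}
\|\be_t\|\le q^t\|\be_0\|,\qquad |m_{t+1}-m_t|\le q^{t+1}\|\be_0\| .
\end{equation}
We call them \emph{unstable} if, for some $r>0$, there are arbitrarily
small $\be_0$ with $\sup_t\|\be_t\|>r$.
\end{definition}

Under~\eqref{eq:decay}, $m_t$ stays within $q\|\be_0\|/(1-q)$ of $m_0$
and has a limit $m_\infty$, and $\bv_t-(-1)^t\vb\to m_\infty\one$
geometrically. Thus ``attracting'' means locally exponentially stable up
to a shift.

\vspace{1mm}
\textbf{Problem Statement:} Find the symmetric period-2 orbits on the
complete graph, and establish the ranges of $\gamma$ in which they and
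consensus are attracting.

\section{Main Results I: Symmetric Dynamic Polarization on the Uniformly
Weighted Complete Graph}
Lemma~\ref{lem:contract} is the only stability argument needed. It holds
for any $\bW$ with $\bW\one=\one$.

\begin{lemma}\label{lem:contract}
A flip point $\vb$ is attracting if there is $\kappa\in[0,1)$ such that
$\|DF(\vb)\be\|\le\kappa\|\be\|$ for all $\be\in\cH$.
\end{lemma}

\begin{proof}
Fix $q\in(\kappa,1)$. By differentiability, there is $r>0$ such that
$\|F(\vb+\be)-F(\vb)\|\le q\|\be\|$ for all $\be\in\cH$ with
$\|\be\|\le r$. By oddness, the same holds at $-\vb$.
By~\eqref{eq:sym} and~\eqref{eq:split},
\begin{multline*}
F\big((-1)^t\vb+\be_t\big)-F\big((-1)^t\vb\big)\\
=\be_{t+1}+(m_{t+1}-m_t)\one .
\end{multline*}
The two terms on the right are orthogonal. Hence each has norm at most
$q\|\be_t\|$ whenever $\|\be_t\|\le r$, and~\eqref{eq:decay} follows by
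induction.
\end{proof}

Now let $\bW=\bW_0:=(\one\one^\top-\bI)/(N-1)$, and set
\[
c:=\frac{N}{N-1},\qquad \g:=c\gamma,\qquad b:=\g ac^2 .
\]
For $\bz\in\cH$ we have $\bC\bz=c\bz$, so~\eqref{eq:model} reads
\begin{equation}\label{eq:key}
F(\bz)_i=f(z_i),\qquad f(s):=(1-\g)s+bs^3 .
\end{equation}
Theorem~\ref{thm:main} follows directly from this identity. Its
thresholds $\g=2$ and $\g=3$ are $\gamma=2(N-1)/N$ and
$\gamma=3(N-1)/N$.

\begin{theorem}\label{thm:main}
Consider M-NOD~\eqref{eq:model} with $N$ even, $a>0$, and $\bW=\bW_0$.
For $\g>2$, let $p:=\sqrt{(\g-2)/(\g a)}$ and $\rho:=p/c$. Let $\bu$ be
any balanced sign vector.
\begin{enumerate}
\item Consensus is attracting for $0<\g<2$ and unstable for $\g>2$.
\item At $\g=2$, consensus undergoes a supercritical flip bifurcation on
the invariant line $\R\bu$.
\item For $\g\le2$ there is no symmetric period-2 orbit. For $\g>2$,
these orbits are exactly $\{\pm\rho\bs\}$ with
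$\mathbf0\ne\bs\in\{-1,0,1\}^N\cap\cH$. Each has disagreement amplitude
$\|\bC(\rho\bs)\|_\infty=p$.
\item The orbit $\{\pm\rho\bu\}$ is attracting for $2<\g<3$ and unstable
for $\g>3$. Every orbit in~3) with a zero entry is unstable.
\end{enumerate}
Hence, for $2<\g<3$, there is exactly one attracting symmetric period-2
orbit up to relabeling of the agents. On it, two clusters of $N/2$
agents exchange the disagreements $p$ and $-p$ at each step.
\end{theorem}

\begin{proof}
(a) \underline{Existence and uniqueness:} By~\eqref{eq:key}, a vector in
$\cH$ is a flip point if and only if each entry is a root of
\[
f(s)+s=s\big(bs^2-(\g-2)\big).
\]
The only real root is $0$ if $\g\le2$, and the roots are $0,\pm\rho$ if
$\g>2$. Since $c\rho=p$, this proves~3). Any two balanced sign vectors
differ by a permutation.

(b) \underline{Stability:} We have
\[
f'(0)=1-\g,\qquad f'(\pm\rho)=2\g-5 .
\]
Differentiating~\eqref{eq:key} along $\cH$ therefore gives
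\begin{equation}\label{eq:jac}
DF(\mathbf0)\be=(1-\g)\be,\qquad DF(\rho\bu)\be=(2\g-5)\be
\end{equation}
for $\be\in\cH$. Lemma~\ref{lem:contract} applies to $\mathbf0$ when
$0<\g<2$, and to $\rho\bu$ when $2<\g<3$.

(c) \underline{Bifurcation:} Since $f$ is odd, $F(s\bu)=f(s)\bu$. In the
coordinate $\xi=\sqrt b\,s$, with $\mu=\g-2$, this map is
\[
\xi\mapsto-(1+\mu)\xi+\xi^3 ,
\]
which is exactly the normal form of the supercritical flip
\cite[Ch.~4]{Kuz}.

(d) \underline{Instability:} For $\g>3$ we have $f'(\pm\rho)>1$, so
$\{\pm\rho\bu\}$ repels within $\R\bu$. Next, let $\g>2$ and let
$\vb\in\cH$ be a flip point with a zero entry, possibly $\vb=\mathbf0$.
Its nonzero entries come in opposite pairs and $N$ is even, so it
vanishes at two positions. Let $\bd$ equal $1$ and $-1$ at these
positions and $0$ elsewhere. By~\eqref{eq:key},
\begin{equation}\label{eq:escape}
\bv_t=(-1)^t\vb+s_t\bd,\qquad s_{t+1}=f(s_t),
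\end{equation}
is a trajectory. Since $|f'(0)|>1$, the sequence $s_t$ leaves a fixed
interval around $0$ for every small $s_0\ne0$.
\end{proof}

\begin{remark}\label{rem:recover}
The setting of~\cite{KY} is a special case. That paper considers
trajectories in $\mathcal S=\{\bv:\one^\top(\bC\bv)^{\circ3}=0\}$. In
Theorem~\ref{thm:main}, $m_t$ is the average opinion, and
averaging~\eqref{eq:model} gives
\begin{equation}\label{eq:mean}
m_{t+1}-m_t=\frac{\gamma a}{N}\one^\top(\bC\bv_t)^{\circ3}.
\end{equation}
Along such trajectories there is thus no drift. The limit is $m_0\one$
or the orbit $\{m_0\one\pm\rho\bu\}$, as asserted in
\cite[Prop.~1, Thms.~2 and~3]{KY}. Moreover, on every trajectory
$\bC\bv_t=c((-1)^t\vb+\be_t)$. For the disagreement vector, ``attracting''
therefore gives ordinary local exponential stability in $\cH$, with no
shift and no restriction to $\mathcal S$.
\end{remark}

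\section{Main Results II: Persistence under Small Directed Perturbations
of the Weights}
Let $F_\epsilon$ be the map~\eqref{eq:model} with weights
$\bW_0+\epsilon\bD$, where $\bD\one=\mathbf0$. The proofs of
\cite[Lem.~3, Thm.~4]{KY} take the Jacobian $A$ of $F_0\circ F_0$ at
$\rho\bu$ to be Schur stable. However, \eqref{eq:sym} forces
$A\one=\one$. Hence $A-\bI$ is singular, and the Lyapunov equation from
which the constants of that theorem are built has no solution.
Theorem~\ref{thm:robust} obtains the orbit from the one-step map
instead.

\begin{theorem}\label{thm:robust}
Let $2<\g<3$, let $\bu$ be a balanced sign vector, and let
$\bD\one=\mathbf0$. There are $\epsilon^\star>0$ and a smooth curve
$\vb_\epsilon$, $|\epsilon|<\epsilon^\star$, with $\vb_0=\rho\bu$, such
that $\{\pm\vb_\epsilon\}$ is an attracting period-2 orbit of
$F_\epsilon$. The vector $\vb_\epsilon$ has the sign pattern of $\bu$,
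and every period-2 point sufficiently close to it is one of its shifts.
Furthermore,
\begin{equation}\label{eq:asym}
\one^\top\vb_\epsilon
=-\epsilon\,\frac{(3-\g)\rho}{c}\,\one^\top\bD\bu+O(\epsilon^2).
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:sym} and~\eqref{eq:jac}, the matrix
$M:=DF_0(\rho\bu)+\bI$ acts as $2$ on $\R\one$ and as $2\g-4\ne0$ on
$\cH$. The implicit function theorem therefore solves
$F_\epsilon(\bv)+\bv=\mathbf0$ by a smooth curve $\vb_\epsilon$ through
$\rho\bu$. By continuity, for small $|\epsilon|$ the signs are unchanged
and the norm of $DF_\epsilon(\vb_\epsilon)\colon\cH\to\R^N$ stays below
$1$. Thus Lemma~\ref{lem:contract} applies. A nearby period-2 point has
$\be_2=\be_0$, so $\be_0=\mathbf0$ by~\eqref{eq:decay}.

Differentiating $F_\epsilon(\vb_\epsilon)+\vb_\epsilon=\mathbf0$ at
$\epsilon=0$ gives
\[
M\vb_0'+\gamma(1-3ap^2)\rho\,\bD\bu=\mathbf0 .
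\]
Since $\one^\top M=2\one^\top$ and $\gamma(1-3ap^2)=2(3-\g)/c$, this
yields~\eqref{eq:asym}.
\end{proof}

For every such $\bD$ and every $m\ne0$, the orbit
$\{m\one\pm\vb_\epsilon\}$ is not contained in $\cH$, which is the
formal asymmetry condition of \cite[Def.~3]{KY}. If
$\one^\top\bD\bu\ne0$, then~\eqref{eq:asym} shows more: for small
$\epsilon\ne0$, the two camps oscillate with different average
amplitudes. Some condition on $\bD$ is needed for this, because
$\bD\bu=\mathbf0$ gives $\vb_\epsilon=\rho\bu$.

\section{Consensus Control by Anchoring}
The strategies of \cite[Thms.~5--7]{KY} hold $N/2$ agents, two agents,
or one agent at a reference opinion $x_c$. Their proofs assign a common
opinion to all free agents. Proposition~\ref{prop:control} recovers the
conclusion under this assumption and shows that the assumption cannot be
dropped.

\begin{proposition}\label{prop:control}
Let $\bW=\bW_0$ and $2<\g<3$, and hold $k$ agents at $x_c$, where
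$1\le k\le N/2$. Then $x_c\one$ is locally exponentially stable within
the invariant line on which all free agents agree. If $N\ge4$, it is
unstable under general perturbations of the free agents.
\end{proposition}

\begin{proof}
If all free agents hold $x_c+s$, each has disagreement $ks/(N-1)$. Hence
$s\mapsto(1-\g k/N)s+O(s^3)$, where $0<\g k/N<3/2$. If $N\ge4$, choose
$\bd$ supported on two free agents. By~\eqref{eq:escape},
$x_c\one+s_t\bd$ is an uncontrolled trajectory. It keeps the anchored
agents at $x_c$, so it is also a controlled trajectory, and it leaves a
fixed neighborhood of $x_c\one$ for every small $s_0\ne0$.
\end{proof}

\section{Exact Examples}
Shifts and relabelings are symmetries of the model on the complete
graph, so they cannot be removed from Theorem~\ref{thm:main}. Three
examples with $\bW=\bW_0$ show that the other qualifications added to
the wording of~\cite{KY} are also necessary.

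\emph{Stability is only local.} If $bs^2>\g$, then $f(s)/s>1$, and this
ratio increases with $|s|$. The trajectory from $s\bu$ is therefore
unbounded, for every $\gamma>0$.

\emph{The average can drift outside $\mathcal S$.} Take $N\ge4$, $\g=1$,
and $\bv_0=s(2,-1,-1,0,\dots,0)^\top$ with $s\ne0$ small. Then $m_0=0$,
while~\eqref{eq:key} gives $m_1=6bs^3/N$ and $\|\be_1\|=O(|s|^3)$.
By~\eqref{eq:decay} and~\eqref{eq:mean}, the later increments total
$O(|s|^9)$. The consensus value thus differs from the initial average.

\emph{Anchoring need not end the oscillation.} Take $N\ge4$ and
$2<\g<3$. Starting from $\rho\bu$, set one agent of each cluster to
$x_c=0$ and hold it there. The new state is a nonzero flip point by
Theorem~\ref{thm:main}, so the other $N-2$ agents oscillate forever.

\section{Conclusion}
On the uniformly weighted complete graph with an even number of agents,
the transition of M-NOD from consensus to dynamic polarization follows
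from the entrywise identity~\eqref{eq:key} and
Lemma~\ref{lem:contract}. Together they give the thresholds, the
amplitude, the flip normal form on each balanced line, and local
exponential stability up to a shift in the full state space. The same
lemma gives persistence under small weight perturbations that preserve
row sums. For $N\ge4$ in the polarized regime, anchoring at most half of
the agents leaves the differences between free agents unstable, so it
does not by itself stabilize consensus.

\end{document}
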